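\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amsfonts,amssymb,amsthm,cite,booktabs}
\def\abf{{\bf a}}
\def\dbf{{\bf d}}
\def\Bc{{\cal B}}
\def\Dc{{\cal D}}
\def\Fc{{\cal F}}
\def\Gc{{\cal G}}
\def\Jc{{\cal J}}
\def\Kc{{\cal K}}
\def\Lc{{\cal L}}
\def\Mc{{\cal M}}
\def\Sc{{\cal S}}
\def\Tc{{\cal T}}
\def\Vc{{\cal V}}
\def\Rm{R_{\text{MCCS}}}
\def\Rz{R_{\text{ZP}}}
\def\Rl{R_{\text{lb}}}
\def\Rr{R_{\text{rk}}}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{myDef}{Definition}
\allowdisplaybreaks

\begin{document}

\title{Recoverable and Irrecoverable Loss of Zero-Padding for Caching with Uncoded Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded caching schemes for nonuniform file popularity pad unequal subfiles with zeros before adding them. We ask how much of the resulting rate loss can be recovered by re-encoding the padded messages, without further access to the files. We consider a given uncoded placement and large files, and compare against all zero-error delivery codes, linear or not. When the $K$ users request distinct files, we show that the entire loss is recoverable. When each file is requested at most $\mu$ times, re-encoding comes within a factor $\mu$ of the optimal rate. As $K$ grows, this factor is tight even for placements that are symmetric in the users. For a given demand, re-encoding is optimal under every symmetric placement if and only if the number of distinct requests is $1$, $2$ or $K$. Finally, for distinct requests or a symmetric placement, we show that the Modified Coded Caching Scheme (MCCS) is optimal without re-encoding only when it meets the known acyclic lower bound.
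\end{abstract}

\section{Introduction}
Coded caching allows a server to answer several cache-equipped users with one transmission. In the scheme of Maddah-Ali and Niesen \cite{MAN}, the users store uncoded subfiles, and each user subset receives an XOR of subfiles that its members miss. The \emph{Modified Coded Caching Scheme} (MCCS) \cite{YMA} omits the XORs that become redundant when several users ask for the same file. For equally popular files, it is optimal among schemes with uncoded placement \cite{YMA,WTP}.

When popularities differ, the subfiles in an XOR can have different lengths. The usual remedy is to pad the shorter ones with zeros \cite{MANdec} and to optimize the placement for this delivery \cite{DY,SLB}. Deng and Dong \cite{DD,DDj} asked what the padding costs. They showed that the MCCS meets their lower bound when the placement is popularity-first and the requests are distinct. For redundant requests they found a possible gap, which they attributed to zero-padding. Other schemes avoid the zeros. They fill the empty positions with bits borrowed from other messages \cite{RWM}, or use subfiles of equal size, which leads to the optimal uncoded-placement tradeoff for two files \cite{SQG}.

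A zero-padded delivery makes two decisions. It chooses which bits are added together, and it sends the sums as they are. A loss due to the second decision can be repaired by a further encoder. A loss due to the first cannot, since the XOR has discarded information. The works above measure only the sum of the two losses. To our knowledge, it has not been asked whether the zero-padded messages still contain an optimal broadcast.

In this paper, we answer this question for a given uncoded placement and large files. For distinct requests, we prove that the optimal rate is always attained by a function of the zero-padded messages, although no general formula for that rate is known. If a file can be requested $\mu$ times, the worst-case irrecoverable loss over all $K$ is exactly a factor $\mu$. For symmetric placements, we identify all demand vectors at which such a loss can occur. For distinct requests or symmetric placements, we also show that any gap between the MCCS and the lower bound used in \cite{DD} implies that the MCCS is strictly suboptimal. This yields a converse to the distinct-request result of \cite{DD}.

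Our main tool is an invariance property of index coding. Call the set of users who want or hold a bit its support. We show that the optimal rate depends only on how many bits of each support each user wants. The closest results are the reductions from groupcast to unicast index coding. That of \cite{MCJ} adds auxiliary messages and receivers and is an equivalence for linear codes, and \cite{WLE} gives an equivalence for nonlinear codes. Our statement keeps the receivers unchanged, which is what allows us to apply it to the XORs of the MCCS. Its proof uses a random mapping in the spirit of Tuncel's scheme for broadcasting with side information \cite{Tuncel}.

\section{System Model}\label{sec:model}
A server holds $N$ files $W_1,\ldots,W_N$ of $F$ bits each and reaches the users $\Kc\triangleq\{1,\ldots,K\}$ through a noiseless broadcast link. Each user caches at most $MF$ uncoded bits. User $k$ then requests file $d_k$, and the demand vector $\dbf\triangleq[d_1,\ldots,d_K]$ becomes known to all.

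Let $\Dc$ be the set of requested files and $\tilde N(\dbf)\triangleq|\Dc|$. Let $\Omega_n$ be the set of users requesting file $n$, and let $\mu(\dbf)\triangleq\max_n|\Omega_n|$. A \emph{delivery code} maps the library to a broadcast of fixed length. For every value of the library, each user must recover its file from the broadcast and its cache. The rate is the broadcast length divided by $F$. We set $\binom{m}{l}=0$ for $l>m$.

\section{The Re-Encoding Problem for the MCCS}\label{sec:prob}

\subsubsection{Cache Placement}
For $\Tc\subseteq\Kc$, subfile $W_{n,\Tc}$ consists of the bits of $W_n$ cached by exactly the users in $\Tc$. We call $|\Tc|$ its \emph{level}. The placement $\abf$ lists the fractions $a_{n,\Tc}\triangleq|W_{n,\Tc}|/F$. They are rational, and $F$ ranges over the values that make all sizes integers.

Let $R^*(\dbf;\abf)$ be the infimum of the rates of all delivery codes. Since codes can be concatenated, it is also the limit of the best rate as $F\to\infty$. We drop the arguments $(\dbf;\abf)$ when they are clear.

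\begin{myDef}[Symmetric placement]
A placement is \emph{symmetric} if $a_{n,\Tc}$ depends only on $n$ and $l=|\Tc|$. We then write it as $a_{n,l}$.
\end{myDef}
This is Condition C1 of \cite{DD}, and it allows different files to be placed differently. A symmetric placement is \emph{popularity-first} if $a_{1,l}\ge\cdots\ge a_{N,l}$ for all $l\ge1$, with files indexed by decreasing popularity.

A symmetric placement can be weakened by \emph{demoting} part of a file from level $l$ to a level $l'<l$. Take $\epsilon F$ bits from each of its level-$l$ subfiles $W_{n,\Tc}$, split them evenly among the $l'$-subsets of $\Tc$, and let the users outside each subset ignore that piece. The new placement $\abf'$ is symmetric, and
\begin{align}\label{eq:demote}
R^*(\dbf;\abf)\le R^*(\dbf;\abf').
\end{align}

\subsubsection{Content Delivery}
For each nonempty $\Sc\subseteq\Kc$, the \emph{zero-padded message} of level $|\Sc|-1$ is
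\[
C_\Sc\triangleq\bigoplus_{k\in\Sc}W_{d_k,\Sc\setminus\{k\}},
\]
where zeros are appended to each term to match the longest one. A user $k\in\Sc$ caches every term except its own. It is therefore served once it knows all $C_\Sc$ with $k\in\Sc$.

The MCCS selects one \emph{leader} in each $\Omega_n$, $n\in\Dc$, and sends $C_\Sc$ if $\Sc$ contains a leader. We denote its rate by $\Rm(\dbf;\abf)$. Every omitted message is an XOR of transmitted ones \cite[Lemma 1]{YMA}. This holds for any subfile sizes, as one sees by first padding all subfiles to a common length.

\subsubsection{Re-Encoding}
We now allow a second encoder that sees the output of the MCCS and nothing else of the library.

\begin{myDef}[Re-encoding]
A \emph{re-encoding} is a delivery code whose broadcast is a function of the messages $(C_\Sc)_{\Sc\subseteq\Kc}$. The users may decode in any way. The infimum of the rates of re-encodings is $\Rz(\dbf;\abf)$.
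\end{myDef}
Clearly $R^*\le\Rz\le\Rm$. We call $\Rm-\Rz$ the \emph{recoverable} loss and $\Rz-R^*$ the \emph{irrecoverable} loss.

\section{Bounds and Rate Invariance for Uncoded Placement}\label{sec:bounds}
We first recall two standard facts and then prove the invariance property. The first fact is the acyclic lower bound.

\begin{lemma}[\cite{WTP,YMA}]\label{lem:lb}
If users $k_1,\ldots,k_r$ request distinct files, then
\begin{align}\label{eq:acyclic}
R^*\ge\sum_{i=1}^{r}\ \sum_{\Tc\subseteq\Kc\setminus\{k_1,\ldots,k_i\}}a_{d_{k_i},\Tc}.
\end{align}
\end{lemma}
Let $\Rl(\dbf;\abf)$ be the largest of these bounds. For a symmetric placement, it is the per-demand bound used in \cite{DD}:
\begin{align}\label{eq:lb}
\Rl=\max_{\pi}\sum_{l=0}^{K-1}\sum_{i=1}^{\tilde N(\dbf)}\binom{K-i}{l}a_{\pi(i),l},
\end{align}
where $\pi$ ranges over the orderings of $\Dc$. The second fact is a form of partial-clique coding \cite{BK}.

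\begin{lemma}\label{lem:hash}
Suppose each of at most $K$ users knows a binary vector $c$ up to an element of a fixed subspace, which may depend on the user and has dimension at most $s$. Then some $s+\lceil\log_2K\rceil$ parity checks of $c$ reveal $c$ to all of them.
\end{lemma}
\begin{IEEEproof}
The subspaces contain fewer than $K2^s$ nonzero vectors in total. Uniformly random checks annihilate any one of them with probability at most $1/(K2^s)$. Hence some choice is injective on every subspace.
\end{IEEEproof}

An \emph{index coding instance} $I$ on $\Kc$ is a finite collection of freely varying bits. Each bit is wanted by a set of users and held by a disjoint set of users. Let $L(I)$ be the least length of a broadcast from which every user always recovers the bits it wants.

\begin{myDef}[Profile]
The \emph{support} of a bit is the set of users who want or hold it. For $k\in\Sc$, let $w_{k,\Sc}(I)$ be the number of bits with support $\Sc$ that user $k$ wants. These numbers form the \emph{profile} of $I$.
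\end{myDef}
The profile does not record whether two users want the same bits or different ones. The next theorem shows that the rate does not depend on this.

\begin{theorem}\label{thm:profile}
Let $I$ and $I'$ be instances on $\Kc$ with $w_{k,\Sc}(I')\le w_{k,\Sc}(I)$ for all $k\in\Sc\subseteq\Kc$. If $I'$ has $m$ bits, then
\[
L(I')\le L(I)+K2^K+\lceil\log_2(m+1)\rceil .
\]
\end{theorem}
\begin{IEEEproof}
Group the bits by support, writing values of $I$ as $x=(x_\Sc)$ and values of $I'$ as $y=(y_\Sc)$. Let $h_k(x)$ and $u_k(x)$ be the bits of $x$ that user $k$ holds and wants. Together they make up exactly the blocks $x_\Sc$ with $k\in\Sc$. Fix an optimal code for $I$, with encoder $f$ and decoders $g_k$, so that
\[
g_k\big(f(x),h_k(x)\big)=u_k(x)\quad\text{for all }x.
\]
Define $g_k$ arbitrarily on inputs that never occur.

Independently for each $\Sc$, draw a uniformly random function $\phi_\Sc$ from the values of $y_\Sc$ to the values of $x_\Sc$. Let $\phi$ apply these functions block by block. The server will send $f(\phi(y))$.

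Fix $y$ and $k$. A \emph{candidate} is a tuple $\hat y=(\hat y_\Sc)_{\Sc\ni k}$ that agrees with $y$ on the bits held by user $k$. Let $\Lc_k$ be the list of candidates satisfying
\begin{align}\label{eq:test}
g_k\big(f(\phi(y)),\,h_k(\phi(\hat y))\big)=u_k(\phi(\hat y)).
\end{align}
User $k$ can compute this list from $\phi$, $f(\phi(y))$ and the bits it holds. The true tuple is on the list.

Consider a candidate that differs from $y$ exactly in the blocks indexed by a family $\Jc$. The values $\phi_\Sc(\hat y_\Sc)$, $\Sc\in\Jc$, are uniform and independent of each other and of $\phi(y)$. Condition on $\phi(y)$ and on the parts of these values held by user $k$. The left side of \eqref{eq:test} is then fixed, while the right side contains
\[
w\triangleq\sum_{\Sc\in\Jc}w_{k,\Sc}(I)
\]
uniform bits. So the candidate is listed with probability at most $2^{-w}$. By the assumption on the profiles, at most $2^w$ candidates have this $\Jc$. There are $2^{2^{K-1}}$ families $\Jc$, and therefore $\mathbb{E}|\Lc_k|\le2^{2^{K-1}}$.

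Call $\phi$ \emph{good} for $y$ if all $K$ lists have at most $2^{2^K}$ entries. By Markov's inequality, this fails with probability at most $K2^{-2^{K-1}}\le1/2$. Draw $m+1$ independent copies of $\phi$. The probability that some $y$ has no good copy is at most $2^m2^{-(m+1)}<1$. We can thus fix $m+1$ maps that include a good one for every $y$.

Given $y$, the server sends the index of a good map $\phi$ and the word $f(\phi(y))$. It also sends, in $2^K$ bits per user, the position of the true tuple in each list. Every user then decodes without error.
\end{IEEEproof}

For fixed $K$ and $m=O(F)$, the overhead is $O(\log F)$ bits and does not affect the rate. One consequence is that redundant requests can always be traded for distinct ones.

\begin{corollary}\label{cor:copy}
Take any placement and demand vector. For each $n\in\Dc$, replace the requests of the users in $\Omega_n$ by requests for independent files, one per user. Place each new file like $W_n$, except that the other users in $\Omega_n$ also cache it entirely. Then $R^*$ is unchanged.
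\end{corollary}
\begin{IEEEproof}
In both systems, for each $\Tc\not\ni k$, user $k$ wants $a_{d_k,\Tc}F$ bits with support $\Tc\cup\Omega_{d_k}$. Apply Theorem~\ref{thm:profile} in both directions.
\end{IEEEproof}

\section{Characterization of the Zero-Padding Loss}\label{sec:main}
We divide the demand vectors into three regions. \emph{Region A}: $\tilde N(\dbf)=K$. \emph{Region B}: $\tilde N(\dbf)\le2$. \emph{Region C}: $3\le\tilde N(\dbf)<K$. The first two overlap only for $K\le2$. The results are as follows.
\begin{itemize}
\item In Region A, no placement has an irrecoverable loss.
\item In Region B, no symmetric placement has an irrecoverable loss.
\item In Region C, every demand vector has an irrecoverable loss under some symmetric placement. The ratio $\Rz/R^*$ is at most $\mu(\dbf)$, and it can approach this value as $K$ grows.
\end{itemize}
We then determine when the MCCS needs no re-encoding at all.

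\subsection{Expression of the Messages for Symmetric Placement}\label{sec:alg}
Let $\Lambda\triangleq\mathbb{F}_2[e_1,\ldots,e_K]/(e_1^2,\ldots,e_K^2)$ and $e_\Tc\triangleq\prod_{k\in\Tc}e_k$. Let $\Lambda^l$ be the span of the $e_\Tc$ with $|\Tc|=l$. For $n\in\Dc$, put $\omega_n\triangleq\sum_{k\in\Omega_n}e_k$.

For $l\le K-1$, \emph{layer} $(l,j)$ consists of the $j$th bits of the level-$l$ subfiles of the requested files. File $n\in\Dc$ is \emph{active} in this layer if $j\le a_{n,l}F$. Its bits in the layer then form an element $v_n\triangleq\sum_{|\Tc|=l}W_{n,\Tc}[j]\,e_\Tc$ of $\Lambda^l$. If $\Bc$ is the set of active files, the $j$th bit of $C_\Sc$ is the coefficient of $e_\Sc$ in
\begin{align}\label{eq:c}
c=\sum_{n\in\Bc}\omega_nv_n\in\Lambda^{l+1}.
\end{align}
Different layers involve disjoint bits of the library.

Every linear form in $\Lambda$ squares to zero, so every invertible linear change of variables is an automorphism of $\Lambda$. The $\omega_n$ are linearly independent and can thus be mapped to distinct variables. With $b=|\Bc|$, counting monomials gives
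\begin{align}
\dim\sum_{n\in\Bc}\omega_n\Lambda^l&=\binom{K}{l+1}-\binom{K-b}{l+1}\nonumber\\
&=\sum_{i=1}^{b}\binom{K-i}{l}.\label{eq:dim}
\end{align}
This count also appears in linear function retrieval \cite{WSJTC}, where a user with an inactive file would request the zero function.

Let $a_{[i],l}$ be the $i$th largest of the sizes $a_{n,l}$, $n\in\Dc$, and define
\begin{align}\label{eq:rk}
\Rr(\dbf;\abf)\triangleq\sum_{l=0}^{K-1}\sum_{i=1}^{\tilde N(\dbf)}\binom{K-i}{l}a_{[i],l}.
\end{align}

\begin{lemma}\label{lem:rank}
For a symmetric placement, the linear map from the library to the messages has rank $\Rr F$, and $\Rz\le\Rr\le\Rm$. The last inequality is strict if, in some layer of level $l$, there is an $(l+1)$-set of users that contains a leader and a user with an active file, but no leader of an active file.
\end{lemma}
\begin{IEEEproof}
Exactly $a_{[i],l}F$ layers of level $l$ have at least $i$ active files. Summing \eqref{eq:dim} over the layers gives the rank. Sending the coordinates of the messages in a basis of the image shows $\Rz\le\Rr$.

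In a given layer, the MCCS sends one bit for each $(l+1)$-set that contains a leader and a user with an active file. The sets containing the leader of an active file already account for the number in \eqref{eq:dim}. Any further set makes the inequality strict.
\end{IEEEproof}

The next lemma is our converse for re-encodings. In particular, it shows that if a user's file has the longest subfiles at every level below $K$, then the broadcast alone must determine all messages involving that user.

\begin{lemma}\label{lem:conv}
Consider a re-encoding for a symmetric placement, a user $k$, and two libraries $W,W'$ with the same broadcast. Suppose that for each $l\le K-1$, either
\begin{itemize}
\item[(i)] $a_{d_k,l}\ge a_{n,l}$ for all $n\in\Dc$, or
\item[(ii)] $W$ and $W'$ have the same level-$l$ messages.
\end{itemize}
Then $C_\Sc(W)=C_\Sc(W')$ for every $\Sc\ni k$.
\end{lemma}
\begin{IEEEproof}
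We modify $W'$, without changing its messages, until user $k$ has the same cache as under $W$. First copy from $W$ the unrequested files, the level-$K$ subfiles, and all subfiles at levels satisfying (ii). Level $0$ is not cached and needs no further change.

In each remaining layer, $d_k\in\Bc$ by (i) whenever $\Bc\ne\emptyset$. For $n\in\Bc$, write $v_n+v_n'=e_k\beta_n+\gamma_n$, where $\beta_n$ and $\gamma_n$ do not involve $e_k$. Add $\omega_{d_k}\beta_n$ to $v'_n$ for each $n\in\Bc$, and also add $\sum_{n\in\Bc\setminus\{d_k\}}\omega_n\beta_n$ to $v'_{d_k}$. The change in \eqref{eq:c} is
\[
\sum_{n\in\Bc}\omega_n\omega_{d_k}\beta_n+\omega_{d_k}\!\!\sum_{n\in\Bc\setminus\{d_k\}}\!\!\omega_n\beta_n=\omega_{d_k}^2\beta_{d_k}=0 .
\]
The variable $e_k$ occurs in $\omega_{d_k}$ and in no other $\omega_n$. So the terms containing $e_k$ that were added to $v_n'$ sum to $e_k\beta_n$, and $v_n'$ now agrees with $v_n$ on all bits cached by user $k$.

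User $k$ now has the same cache and the same broadcast under both libraries, so it decodes the same file. Each $C_\Sc$ with $\Sc\ni k$ is a function of that file and that cache.
\end{IEEEproof}

\subsection{Region A: $\tilde N(\dbf)=K$}
We prove the result for this region together with a bound that holds in all regions.

\begin{theorem}\label{thm:mu}
For every uncoded placement $\abf$ and every demand vector $\dbf$,
\[
\Rz(\dbf;\abf)\le\mu(\dbf)\,R^*(\dbf;\abf).
\]
In particular, $\Rz=R^*$ when the requests are distinct.
\end{theorem}
\begin{IEEEproof}
Partition the users into $\mu(\dbf)$ groups so that the requests within each group are distinct. It suffices to serve one group $\Gc$ by a function of the messages with $R^*F+o(F)$ bits. We define two instances, in both of which the users outside $\Gc$ want and hold nothing.

The bits of $I$ are the library bits, with the actual demands and caches of the users in $\Gc$. Thus $L(I)\le R^*F+o(F)$. For $k\in\Sc\cap\Gc$, the subfile $W_{d_k,\Sc\setminus\{k\}}$ is wanted by no user of $\Gc$ other than $k$. Its support is therefore $\Sc\cap\Gc$.

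The bits of $I'$ are the positions of all messages $C_\Sc$, treated as freely varying. There are at most $KF$ of them. A user $k\in\Sc\cap\Gc$ wants the first $|W_{d_k,\Sc\setminus\{k\}}|$ positions of $C_\Sc$ and holds the rest. No other user wants or holds any position of $C_\Sc$. The support is again $\Sc\cap\Gc$. Hence, for $k\in\Vc\subseteq\Gc$,
\[
w_{k,\Vc}(I)=w_{k,\Vc}(I')=\sum_{\Sc:\,\Sc\cap\Gc=\Vc}|W_{d_k,\Sc\setminus\{k\}}| ,
\]
and all other entries of both profiles are zero. Theorem~\ref{thm:profile} gives $L(I')\le R^*F+o(F)$.

Apply an optimal code for $I'$ to the actual messages. User $k$ can compute the positions it is assumed to hold, since its own term is zero there and it caches all other terms. It therefore decodes the positions it wants, and from them its missing subfiles.
\end{IEEEproof}

\begin{Remark}
Theorem~\ref{thm:mu} converts any delivery code into a re-encoding, and it does not compute $R^*$. Its proof also shows why redundancy matters. In the full system, the term of $C_\Sc$ for user $k$ has support $\Sc\cup\Omega_{d_k}$. With distinct requests, the MCCS adds only bits of equal support. With redundant requests, it may add bits of different supports.
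\end{Remark}

\subsection{Region B: $\tilde N(\dbf)\le2$}
The optimal two-file tradeoff under uncoded placement is due to \cite{SQG}, where each file is compressed and an MDS code is applied to the results. The following proof uses the same two steps and shows that the zero-padded messages can serve as the first.

\begin{theorem}\label{thm:two}
If the placement is symmetric and $\tilde N(\dbf)\le2$, then $\Rz=R^*=\Rl$.
\end{theorem}
\begin{IEEEproof}
Let user $k$ request file $n$, and let $n'$ be the other requested file. If there is none, omit its terms below. Let $\Lambda_k^l$ be the span of the $e_\Tc$ with $|\Tc|=l$ and $k\notin\Tc$.

In each layer, user $k$ knows $c$ up to an element of $\omega_n\Lambda_k^l+\omega_{n'}\Lambda_k^l$, where a summand is present only if its file is active. The first summand has dimension at most $\binom{K-1}{l}$. Since $\omega_{n'}$ does not involve $e_k$, the second has dimension $\binom{K-2}{l}$, by \eqref{eq:dim} in $K-1$ variables. Over all layers, the user knows the messages up to a subspace of dimension at most
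\[
F\sum_{l=0}^{K-1}\left[\binom{K-1}{l}a_{n,l}+\binom{K-2}{l}a_{n',l}\right]\le\Rl F.
\]
By Lemma~\ref{lem:hash}, $\Rl F+O(1)$ parity checks of the messages reveal all of them to every user. So $\Rz\le\Rl\le R^*$.
\end{IEEEproof}

\subsection{Region C: $3\le\tilde N(\dbf)<K$}
In this region, forming the zero-padded messages can itself be the mistake.

\begin{theorem}\label{thm:loss}
For every $\dbf$ with $3\le\tilde N(\dbf)<K$, there is a symmetric placement with $\Rl=R^*<\Rz$.
\end{theorem}
\begin{IEEEproof}
Here $K\ge4$, so levels $1$ and $K-2$ differ. Relabel the files so that $1,2,3\in\Dc$ and $|\Omega_1|\ge2$. With $\delta=2/(3K(K-1))$, set
\begin{align}\label{eq:ex}
a_{1,1}=a_{2,1}=(K-1)\delta,\quad a_{1,K-2}=a_{3,K-2}=\delta,
\end{align}
and put the remainder of every file at level $K$. By \eqref{eq:rk},
\[
\Rr=(K-1)(2K-3)\delta+K\delta .
\]

We first show that $\Rz=\Rr$. Take two libraries with the same broadcast under a re-encoding. File $1$ satisfies (i) of Lemma~\ref{lem:conv} at every level, so the libraries agree on each $C_\Sc$ with $\Sc\cap\Omega_1\ne\emptyset$. Because $|\Omega_1|\ge2$, this includes all messages of level $K-2$. The lemma now applies to the users in $\Omega_2$, with (ii) at level $K-2$ and (i) elsewhere. Every nonempty level-$1$ message involves a user in $\Omega_1\cup\Omega_2$, so the libraries agree on all messages. The broadcast therefore has at least $\Rr F$ bits.

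Next we give a code of rate $\Rr-\delta$. A user $j\in\Omega_3$ misses the $K-1$ subfiles $W_{3,\Kc\setminus\{j,k\}}$, $k\ne j$. XOR each of them into a separate $\delta F$-bit segment of $W_{2,\{j\}}$ if $k\notin\Omega_2$, and of $W_{1,\{j\}}$ if $k\in\Omega_2$. For $n=1,2$, whatever has been added to file $n$ is then cached by every user in $\Omega_n$.

Send the level-$1$ messages of this modified library, at rate $(K-1)(2K-3)\delta$ by \eqref{eq:dim}. In each layer of level $K-2$, send only $\omega_1v_1$, at total rate $(K-1)\delta$.

The level-$1$ subfiles cached by a user in $\Omega_1\cup\Omega_2$ are unmodified. That user decodes its modified file and removes the additions. For $j\in\Omega_3$ and $k\in\Omega_n$, $n=1,2$, the message for $\{j,k\}$ is the modified $W_{n,\{j\}}$. User $j$ subtracts its cached copy and obtains its missing subfiles. All other users already hold their files.

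The total rate is $\Rr-\delta$. This equals the sum in \eqref{eq:lb} for an ordering that begins with $1,2,3$.
\end{IEEEproof}

The irrecoverable loss can in fact be as large as Theorem~\ref{thm:mu} permits.

\begin{theorem}\label{thm:sharp}
For every integer $\mu\ge2$, the supremum of $\Rz/R^*$ over all $K$, $N$, symmetric placements and demand vectors with $\mu(\dbf)=\mu$ and $R^*>0$ equals $\mu$.
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:mu} gives the upper bound. For the lower bound, take an integer $q\ge2$ and $K=\mu+q^4$. Let $\mu$ users request file $1$, and let the other $q^4$ users request distinct further files.

We use the $q^2$ levels $q^3,\ldots,q^3+q^2-1$. File $1$ has a fraction $q^{-2}$ of its bits at each of them, so $a_{1,l}=q^{-2}/\binom{K}{l}$. Assign $q^2$ of the further files to each of these levels. Each such file has a fraction $q^{-2}$ at its assigned level and the rest at level $K$.

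To bound $R^*$, send file $1$ uncoded. Demote the partly cached portion of every other file to level $t=q^3$, and send the XORs for all $(t+1)$-sets, leaving out file $1$. This gives
\begin{align}\label{eq:up}
R^*\le1+q^{-2}\,\frac{K-t}{t+1}\le1+\frac{K}{q^5}.
\end{align}

Now consider a re-encoding. File $1$ satisfies (i) of Lemma~\ref{lem:conv} at every level, so the broadcast determines each $C_\Sc$ with $\Sc\cap\Omega_1\ne\emptyset$. For each of our levels $l$, call an $l$-set $\Tc$ \emph{useful} if it avoids $\Omega_1$ and contains a user whose file is assigned to level $l$. Since $q^3\le l\le2q^3$, the fraction of $l$-sets that are useful is at least
\[
1-\frac{\mu l}{K}-\Big(1-\frac{q^2}{K}\Big)^{l}\ge1-\frac{2\mu}{q}-e^{-q^5/K}.
\]

For $k\in\Omega_1$ and useful $\Tc$, the message $C_{\Tc\cup\{k\}}$ has $a_{1,l}F$ bits. It contains a subfile of this full length from a file requested only once, and that subfile occurs in no other message. These messages therefore jointly take all possible values. Adding their lengths over $k$, $\Tc$ and $l$ gives
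\begin{align}\label{eq:low}
\Rz\ge\mu\Big(1-\frac{2\mu}{q}-e^{-q^5/K}\Big).
\end{align}
As $q\to\infty$, the right sides of \eqref{eq:up} and \eqref{eq:low} tend to $1$ and $\mu$.
\end{IEEEproof}

We collect the three regions below. The memory-rate tradeoff under uncoded placement is the infimum of $\mathbb{E}_\dbf[R^*(\dbf;\abf)]$ over the placements of cache size $M$.

\begin{corollary}\label{cor:dich}
For a given $\dbf$, the equality $\Rz=R^*$ holds for all symmetric placements if and only if $\tilde N(\dbf)\in\{1,2,K\}$. Moreover, restricting delivery to re-encodings does not change the memory-rate tradeoff under uncoded placement in either of the following cases:
\begin{itemize}
\item the requests are always distinct;
\item the requests are i.i.d.\ with any popularity, and $K\le3$ or $N\le2$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
The equivalence and the first case follow from Theorems~\ref{thm:mu}--\ref{thm:loss}. In the second case Region C is empty, so it suffices to show that symmetric placements lose nothing. Given any placement, split each file into $K!$ equal parts and place each part under a different permutation of the users. The result is symmetric and respects the cache size. Delivering the parts separately gives the original average rate, since the demand distribution is invariant under permutations of the users.
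\end{IEEEproof}

\begin{Remark}
For a popularity-first placement, one ordering sorts all levels $l\ge1$, and level $0$ contributes equally under every ordering. Hence $\Rr=\Rl$. The redundant-request gap observed in \cite{DD} for these placements is therefore recoverable: it consists of linearly dependent bits.
\end{Remark}

\subsection{Optimality of the MCCS without Re-Encoding}
A gap between $\Rm$ and $\Rl$ could in principle be due entirely to the bound. We now rule this out for distinct requests and for symmetric placements. Say that user $k\in\Sc$ is \emph{padded} in $\Sc$ if $|W_{d_k,\Sc\setminus\{k\}}|<|C_\Sc|$.

\begin{lemma}\label{lem:gain}
Let $\Gc\subseteq\Kc$ be nonempty, and let every user outside $\Gc$ be a leader. Suppose each user in $\Gc$ is padded in some subset of $\Gc$ that contains a leader. Then $\Rz<\Rm$.
\end{lemma}
\begin{IEEEproof}
All messages $C_\Sc$ with $\Sc\not\subseteq\Gc$ belong to the MCCS. Send them unchanged, which serves the users outside $\Gc$. Concatenate the remaining MCCS messages. Each user in $\Gc$ knows the positions at which it is padded, and these number at least $\epsilon F$ for some $\epsilon>0$ independent of $F$. By Lemma~\ref{lem:hash}, all users in $\Gc$ can recover the concatenation from $\epsilon F-\lceil\log_2K\rceil$ fewer bits. They then have the whole MCCS transmission.
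\end{IEEEproof}

\begin{theorem}\label{thm:iff}
Suppose that the requests are distinct or that the placement is symmetric. Then $\Rm=R^*$ if and only if $\Rm=\Rl$.
\end{theorem}
\begin{IEEEproof}
Sufficiency follows from Lemma~\ref{lem:lb}. For necessity, assume $\Rm=R^*$.

\emph{Distinct requests.} Every user is a leader. By Lemma~\ref{lem:gain}, every nonempty $\Gc$ has a user that is padded in no subset of $\Gc$. Choose such a user $k_1$ for $\Kc$, then $k_2$ for $\Kc\setminus\{k_1\}$, and so on. Each $C_\Sc$ is as long as the term of its earliest user in this order. Hence $\Rm$ equals the right side of \eqref{eq:acyclic}.

\emph{Symmetric placement.} Lemma~\ref{lem:rank} gives $R^*=\Rr=\Rm$. We build an ordering $\pi$ of $\Dc$. After $\pi(1),\ldots,\pi(i)$ have been chosen, let $\Dc_i$ be the set of remaining files. Call $n\in\Dc_i$ \emph{maximal at level $l$} if it has the largest $a_{n,l}$ in $\Dc_i$. Choose as $\pi(i+1)$ a file that is maximal at all levels $1,\ldots,K-i-1$.

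If this is always possible, then $a_{\pi(i),l}=a_{[i],l}$ for $1\le l\le K-i$. In \eqref{eq:lb} and \eqref{eq:rk}, the terms with $l>K-i$ vanish and the level-$0$ sums agree. So $\Rr\le\Rl$, as required. Suppose instead that no choice is possible for some $i$. We reach a contradiction in two cases.

\emph{Case 1: each of $\pi(1),\ldots,\pi(i)$ is requested once.} Let $\Gc$ consist of the $K-i$ users requesting files in $\Dc_i$. All other users are leaders. For each $k\in\Gc$, there are $n\in\Dc_i$ and $1\le l\le K-i-1$ with $a_{n,l}>a_{d_k,l}$. User $k$ is padded in any $(l+1)$-subset of $\Gc$ containing $k$ and the leader of $n$. Lemma~\ref{lem:gain} then contradicts $\Rm=R^*$.

\emph{Case 2: one of $\pi(1),\ldots,\pi(i)$ is requested by a non-leader $k_0$.} Let $h$ be the least level such that no file of $\Dc_i$ is maximal at all levels $1,\ldots,h$. Then $2\le h\le K-i-1$. Let $\Mc$ be the set of files maximal at level $h$. Some file is maximal at all levels $1,\ldots,h-1$, and it lies outside $\Mc$. Thus $a_{n,h}>0$ for $n\in\Mc$.

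Each $n\in\Mc$ fails to be maximal at some level $l=l(n)$ with $1\le l<h$. The active set of layer $(l,a_{n,l}F+1)$ is
\[
\Bc=\{n'\in\Dc:a_{n',l}>a_{n,l}\}.
\]
It contains $\pi(1),\ldots,\pi(i)$ but not $n$. If $|\Bc|\le K-l-1$, some $(l+1)$-set contains $k_0$ and the leader of $n$ while avoiding the leaders of the files in $\Bc$. Lemma~\ref{lem:rank} would then give $\Rr<\Rm$. Therefore $|\Bc|\ge K-l$, which means $a_{n,l}<a_{[K-l],l}$.

For every $n\in\Mc$, demote a small amount $\epsilon$ from level $h$ to level $l(n)$, and call the result $\abf'$. At level $l$, the sum \eqref{eq:rk} involves only the $K-l$ largest sizes. The contributions of the levels below $h$ are thus unchanged. At level $h$, no size increases, and $a_{[i+1],h}$ decreases by $\epsilon$. Its coefficient $\binom{K-i-1}{h}$ is positive. By \eqref{eq:demote} and Lemma~\ref{lem:rank},
\[
R^*(\dbf;\abf)\le\Rr(\dbf;\abf')<\Rr(\dbf;\abf),
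\]
a contradiction.
\end{IEEEproof}

It was shown in \cite{DD} that a popularity-first placement makes the MCCS optimal for distinct requests. Up to a relabeling, and a relaxation for the last few files, this ordering is also necessary.

\begin{corollary}\label{cor:pf}
Let $N\ge K$ and let the placement be symmetric. Then $\Rm=R^*$ for every demand vector with distinct requests if and only if the files can be labeled so that
\[
a_{n,l}\ge a_{n',l}\quad\text{for } n<n',\ \ 1\le l\le\min\{K-1,N-n\}.
\]
\end{corollary}
\begin{IEEEproof}
By Lemma~\ref{lem:gain} and the first part of the preceding proof, optimality for all these demands is equivalent to the following property. Every nonempty set $\Fc$ of at most $K$ files has a member whose size is largest in $\Fc$ at all levels $1,\ldots,|\Fc|-1$. Given the stated labeling, the lowest-labeled member of $\Fc$ is such a file.

Conversely, assume the property. In a set of more than $K$ files, pick a largest file at each level $1,\ldots,K-1$ and extend these to a $K$-subset. The member supplied by the property is largest in the whole set at all these levels. So every nonempty set $\Fc$ has a member that is largest at all levels $1,\ldots,\min\{K-1,|\Fc|-1\}$. Removing such members one at a time from the library gives the labeling.
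\end{IEEEproof}

\section{Numerical Results}
We illustrate the three regions for $K=N=4$. Files $1,2,3$ are placed as in \eqref{eq:ex}, with $\delta=1/18$, and file $4$ is placed like file $3$. Table~\ref{tab} lists the exact rates.

\begin{table}[h]
\centering
\caption{Delivery rates in units of $\delta=1/18$}\label{tab}
\begin{tabular}{cccccc}
\toprule
Region & $\dbf$ & $\Rm$ & $\Rr$ & $\Rz$ & $R^*=\Rl$\\
\midrule
A & $[1,2,3,4]$ & 19 & 19 & 18 & 18\\
B & $[2,2,3,3]$ & 16 & 12 & 10 & 10\\
C & $[1,1,2,3]$ & 22 & 19 & 19 & 18\\
\bottomrule
\end{tabular}
\end{table}

In the first row, users $2$, $3$ and $4$ already know $C_{\{2,3,4\}}$, $C_{\{2,3\}}$ and $C_{\{2,4\}}$, respectively. The code of Lemma~\ref{lem:gain} with $\Gc=\{2,3,4\}$ saves $\delta$ and meets the bound. The other rows follow from Theorems~\ref{thm:two} and~\ref{thm:loss}. The first and last rows have the same message rank and the same optimal rate, but only in the first can the optimum be reached from the messages.

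\section{Conclusion}
In this paper, we separated the loss of zero-padding under a given uncoded placement into a part that re-encoding can recover and a part that it cannot. For large files, the second part vanishes for distinct requests. When a file may be requested $\mu$ times, its worst case over all $K$ is exactly a factor $\mu$. Under symmetric placements, it can occur precisely when at least three files are requested and some request is repeated. For distinct requests or symmetric placements, the MCCS itself is optimal exactly when it meets the acyclic bound. The placements in Theorems~\ref{thm:loss} and~\ref{thm:sharp} were chosen to expose the loss. We have not determined whether an irrecoverable loss remains after the placement is optimized for i.i.d.\ requests with $K\ge4$ and $N\ge3$.

\end{document}
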